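# Incoherent Tight Signature Sets Attain the Multiple-Access Limit at Every SNR for Equal-Power Users with Random Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressive multi-user detector must identify $K$ transmissions among $N_\tau$ user–delay pairs from $M$ noisy samples. No design can do so with asymptotically fewer than $K\log(N_\tau/K)/\log(1+\mathsf{SNR})$ samples. We show that, at every fixed SNR, this limit is attained by *every* asymptotically tight matrix with unit-norm columns, $N_\tau\ge M^{1+c}$, and worst-case coherence $o(\log^{-3/2}N_\tau)$. The transmissions are assumed to have independent uniform user–delay pairs, equal received powers, and independent uniform carrier phases. Above the limit, the noncoherent Bayes detector recovers all but a vanishing fraction of them. Below it, no noncoherent detector recovers a positive fraction. The result applies to Alltop Gabor frames and to Kerdock signatures, with or without subsampling. No efficient algorithm is claimed.

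## I. Introduction

In Multi-User Detection (MUD) for random access, a few members of a large population transmit at once, with delays and channel coefficients that the receiver does not know. With $N$ users and maximum delay $\tau$, the received signal is a sparse combination of $N_\tau=N(\tau+1)$ shifted signatures.

Chi, Xie and Calderbank [1] reduced two compressive front-ends to a single $M\times N_\tau$ matrix $X$. They proposed Gabor frames and Kerdock codes as deterministic signatures, and gave conditions on the coherence and spectral norm of $X$ for detection from $O(K\log N_\tau)$ samples.

This leaves open what is lost by using deterministic signatures. The guarantees in [1] limit $K$ to a small constant times $M/\log N_\tau$, however large the SNR. The capacity of the channel allows
$$K\log(N_\tau/K)\approx M\log(1+\mathsf{SNR}),$$
and the known proofs that this is achievable average over a random matrix.

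### A. Main Contributions

We prove that nothing is lost, to first order, when powers are equal and phases are uniform. Theorem 1 determines the mutual information for every polynomially redundant, asymptotically tight matrix with coherence $o(\log^{-3/2}N_\tau)$. This coherence condition is only slightly stronger than the bound $1/(240\log N_\tau)$ in the strong coherence property of [1]. No condition on average coherence is needed.

Theorem 2 turns this into an all-or-nothing threshold for detection. Under optimal detection, Kerdock and Gabor signatures therefore have the same threshold. It is unchanged by any front-end that preserves the hypotheses, and neither other signatures nor Channel State Information (CSI) can lower it.

With no random matrix available, the proof uses the carrier phases. Rotating a phase moves the signal along one signature and preserves its law. We show that if a fraction $f$ of the users remains uncertain, these rotations force an estimation error of at least $f$ times that of a Gaussian signal. The result is a differential inequality that integrates to the capacity formula. The main difficulty is that the set of uncertain users itself depends on the phases.

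### B. Relationship to Prior Work

Guarantees for deterministic matrices and random supports appear in [2]–[5]. They give the order $K\log N_\tau$, but not the capacity.

The sharp limit has been studied for Gaussian matrices [6]–[8]. The closest result is the all-or-nothing theorem of Reeves, Xu and Zadik [9]. It concerns binary signals and i.i.d. Gaussian matrices at sufficiently large SNR, and its negative half assumes sparsity below the square root of the number of columns. Universality results for structured matrices [10]–[12] concern particular convex or iterative estimators. We know of no published derivation of the information-theoretic threshold from coherence and tightness.

Several of our tools are borrowed. Integrating relations between derivatives of mutual information follows [13], [14]. Revealing a few variables to decorrelate a posterior follows [15]. The matrix in Lemma 4 plays the role of a Stein kernel [16]. Lemma 3 adapts the proof of Friedgut's junta theorem [17], which has a continuous version in [18]. The net in Lemma 4 comes from Maurey's sampling argument [19]. The detection theorems of [1] are not used.

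### C. Organization and Notation

Section II gives the model and Section III the guarantees. Section IV proves them from four lemmas, whose proofs are in the Appendix. Section V treats Gabor and Kerdock signatures, and Section VI concludes.

Logarithms are natural, and $n=N_\tau$. We regard $\mathbb C^M$ as $\mathbb R^{2M}$ with inner product $(b,b')=\Re(b^Hb')$. Covariance matrices, tensor products $b\otimes b'$ and the Frobenius product $\langle\cdot,\cdot\rangle$ refer to this real space.

## II. System Model and Front-End

As in [1], a cyclic prefix turns each delay into a cyclic shift. The shifted signatures are the columns of a $P\times n$ matrix $A$. A chip sampler or filter bank applies an $M\times P$ matrix $H$ with orthogonal rows of equal norm. We assume that the columns $a_1,\dots,a_n$ of $X=HA$ have unit norm. The receiver observes
$$y=\sqrt{\frac{M\,\mathsf{SNR}}{K}}\;\sum_{k=1}^K e^{i\theta_k}a_{j_k}+w,\qquad w\sim\mathcal{CN}(0,I_M).\tag{1}$$
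The user–delay pairs $j_k$ are uniform on $\{1,\dots,n\}$, the phases $\theta_k$ are uniform on the circle, and all these variables and $w$ are independent. The phase $\theta_k$ includes both the channel phase and any PSK symbol.

Drawing with replacement is a change from [1], where the $K$ users are distinct. Here the expected fraction of repeated users is at most $K/N$. The two models are within $o(1)$ in total variation when $K^2=o(N)$.

Write $S=\{j_1,\dots,j_K\}$ and $c_j=\sum_{k:j_k=j}e^{i\theta_k}$. Let $\mu=\max_{j\ne j'}|a_j^Ha_{j'}|$.

**Definition.** A sequence of matrices $X$ with unit-norm columns and $M\to\infty$ is *admissible* if, for some fixed $c_0>0$,
$$n\ge M^{1+c_0},\qquad \|X\|_2^2\le(1+o(1))\frac nM,\qquad \mu^2\log^3n\to0 .$$

## III. Detector and Performance Guarantees

The detector computes $\hat c=\mathbb E[c\mid y]$ and returns $\hat S=\{j:|\hat c_j|>1/2\}$. It knows $X$, $K$ and $\mathsf{SNR}$, but no phases or delays.

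In both theorems, $X$ is admissible, $\mathsf{SNR}\in(0,\infty)$ is fixed, and
$$\frac{K\log(n/M)}{M}\to\alpha\in(0,\infty).$$
Then $K\log(n/K)/M\to\alpha$ as well.

**Theorem 1.** *In model (1),*
$$\frac1M\,I(c;y)\to\min\{\alpha,\ \log(1+\mathsf{SNR})\}.$$

**Theorem 2.** *In model (1):*

*(a) If $\alpha<\log(1+\mathsf{SNR})$, then $\mathbb E\|c-\hat c\|^2=o(K)$ and $\mathbb E|\hat S\triangle S|=o(K)$.*

*(b) If $\alpha>\log(1+\mathsf{SNR})$, then every list of at most $M$ indices computed from $y$ contains $o(K)$ elements of $S$ in expectation.*

No other matrix with unit-norm columns improves on (a), even with CSI. Let $Z$ be side information that is independent of $(j_1,\dots,j_K)$ and carries no information about the noise. Then $H(S\mid Z)\ge K\log(n/K)$, while $I(S;y\mid Z)\le M\log(1+\mathsf{SNR})$. A detector with $\eta K$ expected errors gives $H(S\mid y,Z)\le\eta K\log(en/\eta K)$. Hence
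$$\eta\ge1-\log(1+\mathsf{SNR})/\alpha-o(1).$$

## IV. Proofs of Main Theorems

### A. Preparations

Put $L=\log(n/M)$. Admissibility gives $\log n=O(L)$ and $\mu L\to0$. The Welch bound $\mu^2\ge1/(2M)$ gives $M/L^3\to\infty$. Let $x_k=(j_k,\theta_k)$ and $\mathbf j=(j_1,\dots,j_K)$, and rescale (1) as
$$z_k=\sqrt L\,e^{i\theta_k}a_{j_k},\qquad u=\sum_kz_k,\qquad y=u+s^{-1/2}w .$$
From now on $\alpha=KL/M$ and $s$ are variables, with $\mathsf{SNR}=s\alpha$. Put $J=s/(1+s\alpha)$.

Fix a box $Q=[\alpha_0,\alpha_1]\times[s_0,s_1]\subset(0,\infty)^2$. The symbols $\bar{\mathbb E}$ and $\bar{\mathbb P}$ include a uniform average over the pairs $(K,s)$ with $(\alpha,s)\in Q$. Unless stated otherwise, constants $C$ depend only on $Q$ and $c_0$, and $o(1)$ is uniform on $Q$.

Tightness and the uniform phases give, for fixed $b$,
$$\mathbb E(b,z_k)^2\le(1+o(1))\frac{L\|b\|^2}{2M}.\tag{2}$$
Consequently, for $|\zeta|=1$,
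$$\mathbb E(\zeta z_k,u-z_k)^2+\mathbb E(\zeta z_k,y-z_k)^2\le CL.\tag{3}$$

Define
$$m=\mathbb E[u\mid y],\quad m_k=\mathbb E[u\mid y,x_k],\quad\Sigma=\mathrm{Cov}(u\mid y),\quad\mathrm{mmse}=\mathbb E\,\mathrm{tr}\,\Sigma .$$
Let $I(K,s)=I(u;y)$ and $I_1(K,s)=I(K,s)-I(K-1,s)$. Then $I_1=I(x_k;y)\in[0,sL]$. The standard Gaussian channel identities [20], [21] read
$$\nabla_ym=2s\Sigma,\quad\partial_sI=\mathrm{mmse},\quad\partial_s\mathrm{mmse}=-2\mathbb E\|\Sigma\|_F^2,\quad\partial_sI_1=\mathbb E\|m_k-m\|^2.\tag{4}$$

For $U\subset\{1,\dots,K\}$, let $y_U=\sum_{l\in U}z_l+s^{-1/2}w$, and let $q_{|U|}$ be its density. For distinct $k,l\in U$, put
$$\iota_k^U=\log\frac{q_{|U|-1}(y_{U\setminus k})}{q_{|U|}(y_U)},\qquad\lambda_k^U=\min\{1,(\iota_k^U/L)_+\},\qquad D_{kl}^U=\iota_k^{U\setminus l}-\iota_k^U .$$
We omit $U$ when it contains all users. Given $y_U$, the posterior of $x_k$ has density $e^{\iota_k^U}$ with respect to its prior. In particular $\mathbb E\iota_k=I_1$ and $\mathbb Ee^{-\iota_k}=1$. Informally, user $k$ is uncertain when $\lambda_k$ is bounded away from 1.

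The variable $D_{kl}^U$ is symmetric in $k,l$, and $\mathbb E[e^{-D_{kl}^U}\mid y_U,x_k]=1$. Let $\psi(t)=e^{-t}-1+t$, which is at least $\frac13\min\{t^2,|t|\}$. Then
$$\mathbb E\psi(D_{kl})=\mathbb ED_{kl}=I(x_k;x_l\mid y)=I_1(K-1,s)-I_1(K,s).\tag{5}$$
Thus $I$ is concave in $K$.

Finally, let
$$V=L\max_j\sum_{k:j_k\ne j}|a_j^Ha_{j_k}|^2 .$$
Call $\mathbf j$ *typical* if $V\le C_0$ and no index occurs more than $C_0$ times, where $C_0$ is a sufficiently large constant.

**Lemma 1.**

*(a) $\mathbf j$ is typical with probability $1-o(1)$, and $\mathbb EV\le C$.*

*(b) For fixed $\epsilon>0$, $\mathbb P\{\iota_k<(\min\{1,J\}-\epsilon)L\}=o(1)$. This holds uniformly for $1\le K\le\alpha_1M/L$.*

*(c) $\mathbb E|\iota_k-L\lambda_k|\le C\log L$.*

*(d) For each $U$, $\ \sqrt L\max_j|a_j^H\nabla\log q_{|U|}(y_U)|\le CL+\rho_U$, where $\mathbb E\rho_U^2\le n^{-10}$.*

Write $\partial_l=\partial/\partial\theta_l$. By (d), $|\partial_l\lambda_k^U|\le C$, apart from the terms $\rho_U$. We will shift phases only by amounts that depend on $\mathbf j$ and on independent randomness. Such shifts preserve the law of the model, so the terms $\rho_U$ contribute $o(1)$ even after summation over $l$. We omit them.

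**Lemma 2.** *For $0<\epsilon<1/4$,*
$$\bar{\mathbb E}\|\Sigma\|_F^2\le CM,\qquad\bar{\mathbb E}\|m_k-m\|^2\le CL,\qquad\bar{\mathbb E}\sum_{l\ne k}\psi(D_{kl})\le CL,$$
$$\bar{\mathbb E}\big[\|m_k-m\|^2;\ \lambda_k>1-2\epsilon\big]\le C(\epsilon L+\log L).$$

The quantity $v_k=(iz_k,m)$ is invariant when all phases and the noise are rotated together. The next lemma says that it is nearly invariant under the joint rotation of boundedly many phases.

**Lemma 3.** *For every $\beta>0$ there is a constant $\Delta$ such that the following holds for large $M$. There are sets $\mathcal N(k)\ni k$, depending only on $(K,s,\mathbf j)$, such that $|\mathcal N(k)|\le\Delta$ and each user belongs to at most $\Delta$ of them. If $R_{k,\varphi}$ adds $\varphi$ to the phases in $\mathcal N(k)$, then for every $\varphi$,*
$$\bar{\mathbb E}|v_k\circ R_{k,\varphi}-v_k|\le\beta L .$$

The last lemma says that $\Sigma$ cannot favor the directions of uncertain users.

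**Lemma 4.** *Fix $\epsilon$ and $\Delta$, and take sets $\mathcal N(k)$ with the degree bounds of Lemma 3. Let $\gamma_{kl}\in[0,1]$ be random weights that vanish unless $l\in\mathcal N(k)$, $\mathbf j$ is typical, and $\lambda_k\le1-\epsilon$. Then*
$$\sum_{k,l}\mathbb E\big[\gamma_{kl}(iz_k,\Sigma\,iz_l)\big]\le\frac\alpha2\,\mathrm{mmse}+o(1)\sqrt{M\,\mathbb E\|\Sigma\|_F^2}.$$

### B. Uncertain Users Force an Estimation Error

**Proposition 1.** *Fix $0<\epsilon<1/4$, and let $f=f(K,s)=\mathbb P\{\lambda_k\le1-2\epsilon\}$. Then*
$$\limsup_{M\to\infty}\ \bar{\mathbb E}\Big(\frac{f\alpha}{1+s\alpha}-\frac{\mathrm{mmse}}M\Big)_+\le C\sqrt\epsilon .$$

*Proof.* Put $d_{kl}=\min\{1,|D_{kl}|/L\}$, and define measures on $[0,1]$ by
$$\nu_M(B)=\bar{\mathbb E}\sum_{l\ne k}d_{kl}\,\mathbf 1\{d_{kl}\in B,\ d_{kl}\ge1/L\}.$$
Their masses are bounded by Lemma 2. It suffices to work along a subsequence on which $\nu_M$ converges weakly, say to $\nu$. By dominated convergence,
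$$\omega(\varphi):=\varphi+\int_{(0,1]}\min\{1,\varphi/t\}\,\nu(dt)\to0\quad\text{as }\varphi\to0 .$$

Fix $\varphi>0$ and $\beta>0$, and take the sets from Lemma 3. Join $\theta$ to $R_{k,\varphi}\theta$ by the path that increases the phases in $\mathcal N(k)$ one at a time, beginning with $\theta_k$. Write the segment on which $\theta_l$ moves as $\theta+\sigma_{kl}(r)$, $0\le r\le\varphi$.

*Step 1: $\lambda_k$ changes little along the path.* It changes by at most $C\varphi$ within each segment. For $l\ne k$, the variable $\lambda_k^{\{1,\dots,K\}\setminus l}$ does not depend on $\theta_l$. The net change over segment $l$ is therefore also at most the sum of the values of $d_{kl}$ at its two ends. So, for every $\eta>0$, the oscillation $O_k$ of $\lambda_k$ along the path satisfies
$$\bar{\mathbb E}O_k\le C\varphi+C\,\bar{\mathbb E}\!\!\sum_{l\in\mathcal N(k)\setminus k}\!\!\min\{\varphi,d_{kl}\}\le C\varphi+C\Delta\eta+C\int_{[\eta,1]}\min\{1,\varphi/t\}\,\nu_M(dt).$$
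Let $M\to\infty$ and then $\eta\to0$. This gives $\limsup\bar{\mathbb E}O_k\le C\omega(\varphi)$, with $C$ independent of $\Delta$. If $\mathcal B_k$ is the event that $\mathbf j$ is atypical or $O_k>\epsilon$, then
$$\limsup\bar{\mathbb P}(\mathcal B_k)\le C\omega(\varphi)/\epsilon.\tag{6}$$

*Step 2: differentiate along the path.* Let $\mathcal G_k$ be the event that $\mathbf j$ is typical and $\lambda_k\le1-\epsilon$ on the whole path. For $l\in\mathcal N(k)$, set
$$\gamma_{kl}(\theta)=\frac1\varphi\int_0^\varphi\mathbf 1_{\mathcal G_k}(\theta-\sigma_{kl}(r))\,dr ,$$
with $\mathbf j$ and $w$ held fixed. These weights satisfy the hypotheses of Lemma 4. By (4),
$$\partial_lv_k=2s(iz_k,\Sigma\,iz_l)-\mathbf 1\{l=k\}(z_k,m).$$
Integrate along the path, multiply by $\mathbf 1_{\mathcal G_k}$, and use invariance of the law under phase shifts:
$$\frac1\varphi\mathbb E\big[\mathbf 1_{\mathcal G_k}(v_k\circ R_{k,\varphi}-v_k)\big]=2s\sum_l\mathbb E\big[\gamma_{kl}(iz_k,\Sigma\,iz_l)\big]-\mathbb E\big[\gamma_{kk}(z_k,m)\big].$$
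Summing over $k$ and applying Lemmas 2–4 gives
$$\sum_k\mathbb E[\gamma_{kk}(z_k,m)]\le s\alpha\,\mathrm{mmse}+e_1M,\tag{7}$$
where $e_1=e_1(K,s)\ge0$ and $\bar{\mathbb E}e_1\le C\beta/\varphi+o(1)$.

*Step 3: the remaining terms.* By the definition of $\mathcal B_k$,
$$1-\gamma_{kk}\le\mathbf 1\{\lambda_k>1-2\epsilon\}+b_k,\qquad b_k=\frac1\varphi\int_0^\varphi\mathbf 1_{\mathcal B_k}(\theta-\sigma_{kk}(r))\,dr .$$
Here $\mathbb Eb_k^2\le\mathbb Eb_k=\mathbb P(\mathcal B_k)$. By (3),
$$\mathbb E[\gamma_{kk}(z_k,u)]\ge L\big(f-\mathbb P(\mathcal B_k)\big)-C\sqrt L.\tag{8}$$
Also $|(z_k,u-m)|\le|(z_k,u-m_k)|+\sqrt L\,\|m_k-m\|$, and $\mathbb E(z_k,u-m_k)^2\le CL$ by (3). Cauchy–Schwarz and Lemma 2 give
$$\bar{\mathbb E}\big[(1-\gamma_{kk})|(z_k,u-m)|\big]\le CL\Big(\sqrt\epsilon+\sqrt{\bar{\mathbb P}(\mathcal B_k)}+o(1)\Big).\tag{9}$$

Now $\mathrm{mmse}=\sum_k\mathbb E(z_k,u-m)$. Split each term with the weights $\gamma_{kk}$ and $1-\gamma_{kk}$. By (6)–(9),
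$$\limsup\bar{\mathbb E}\Big(f\alpha-(1+s\alpha)\frac{\mathrm{mmse}}M\Big)_+\le C\Big(\sqrt\epsilon+\sqrt{\omega(\varphi)/\epsilon}+\beta/\varphi\Big).$$
Let $\beta\to0$ and then $\varphi\to0$. ∎

### C. Proof of Theorem 1

Let $F(\alpha,s)=I(K,s)/M$, interpolated linearly in $\alpha$. These functions are Lipschitz on compact sets, uniformly in $M$. The linear estimator $\alpha Jy$ gives
$$\mathrm{mmse}/M\le\alpha/(1+s\alpha),\tag{10}$$
so $F\le\log(1+s\alpha)$. Next, sum $I_1$ over the number of users, using $I_1\le sL$ below $\alpha_0M/L$ and Lemma 1(c) above it. Letting $\alpha_0\to0$ gives $F\le\alpha+o(1)$.

For the lower bound, put $G=\alpha-F$ and $\Phi=\alpha-\log(1+s\alpha)$. If $J(\alpha,s)\ge1$, then $J\ge1$ at all smaller $\alpha$. Lemma 1(b) then gives
$$G(\alpha,s)\le o(1)\qquad\text{when }J\ge1.\tag{11}$$

Where $J\le1$, Lemma 1(b) and the definition of $f$ give
$$I_1/L\ge(1-f)(1-2\epsilon)+fJ-o(1).$$
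Note that $\partial_\alpha\Phi=1-J$ and $\partial_s\Phi=-\alpha/(1+s\alpha)$. Together with Proposition 1, this shows that on $Q\cap\{J\le1\}$,
$$\partial_\alpha G\le f\,\partial_\alpha\Phi+e,\qquad\partial_sG\le f\,\partial_s\Phi+e,\tag{12}$$
where $e\ge0$ and $\limsup\iint_Qe\le C\sqrt\epsilon$. The interpolation adds only $o(1)$ to $\iint_Q e$, because $\bar{\mathbb E}\,\partial_sI_1\le CL$.

For $b>0$, the level curve $\Phi=-b$ is $s_b(\alpha)=(e^{\alpha+b}-1)/\alpha$. Let $\alpha_b\in(0,1)$ solve $(1-\alpha)e^\alpha=e^{-b}$. On this curve, $J=1$ at $\alpha_b$. For $\alpha\ge\alpha_b$ we have $J\le1$ and $s_b'\ge0$. The unknown $f$ cancels along the curve, and (12) gives
$$\frac d{d\alpha}G(\alpha,s_b(\alpha))\le(1+s_b'(\alpha))\,e(\alpha,s_b(\alpha)).\tag{13}$$

Take a point $(\alpha^*,s^*)$ with $\Phi=-b^*<0$ and $J<1$. Choose $Q$ to contain the arcs $\alpha_b\le\alpha\le\alpha^*$ for all $b\in[b^*/2,b^*]$. Integrate (13) from $\alpha_b$ to $\alpha^*$, and use (11) at the initial point. Then average over $b\in[b^*-\eta,b^*]$. The change of variables from $b$ to $s$ has bounded Jacobian, and $G$ is Lipschitz. Hence
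$$\limsup G(\alpha^*,s^*)\le C\eta+C\sqrt\epsilon/\eta .$$
Let $\epsilon\to0$ and then $\eta\to0$. With (11), this proves $F\to\alpha$ wherever $\Phi<0$. By continuity the same holds where $\Phi=0$.

If $\Phi(\alpha,s)>0$, choose $s'>s$ with $\Phi(\alpha,s')=0$. By (10),
$$F(\alpha,s)\ge F(\alpha,s')-\log\frac{1+s'\alpha}{1+s\alpha}-o(1)=\log(1+s\alpha)-o(1).$$
So $F\to\min\{\alpha,\log(1+s\alpha)\}$, locally uniformly. ∎

### D. Proof of Theorem 2

*(a)* Choose a small box $Q\subset\{\Phi<0\}$ whose points have larger $\alpha$ and smaller $s$ than the given system. Theorem 1 and concavity in $K$ give $I_1/L\to1$ uniformly on $Q$. Integrating the last identity in (4), and telescoping (5), we find for each $M$ a pair $(K,s)$ in this box with
$$\mathbb E\|m_k-m\|^2+\sum_{l\ne k}I(x_k;x_l\mid y)=o(L).\tag{14}$$
It suffices to bound the error for this pair. Indeed, the original receiver can add simulated users and noise, estimate the coefficients, and subtract those it added.

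Put $b=e^{i\theta_k}a_{j_k}$ and $h(x_l)=(b,z_l)\mathbf 1\{j_l\ne j_k\}$. Let $P_l$ and $P_l'$ be the laws of $x_l$ given $(y,x_k)$ and given $y$, respectively. Holding $b$ and $j_k$ fixed inside $h$, we have
$$(b,m_k-m)=\sqrt L\,\Re\big\{e^{-i\theta_k}\big(\mathbb E[c_{j_k}\mid y,x_k]-\hat c_{j_k}\big)\big\}+\sum_{l\ne k}(P_lh-P_l'h)+O(\mu\sqrt L).$$
Cauchy–Schwarz, and the bound of squared Hellinger distance by relative entropy, give
$$|P_lh-P_l'h|^2\le2\,\mathrm{KL}(P_l\|P_l')\,(P_lh^2+P_l'h^2).$$
For every choice of $b$ we have $\sum_lh(x_l)^2\le V$. Therefore
$$\mathbb E\Big|\sum_{l\ne k}(P_lh-P_l'h)\Big|\le\Big(4\,\mathbb EV\sum_{l\ne k}I(x_k;x_l\mid y)\Big)^{1/2}=o(\sqrt L).$$
By (14), $\mathbb E|(b,m_k-m)|=o(\sqrt L)$ as well. Since $\mathbb E\,\Re(e^{-i\theta_k}c_{j_k})=1$, it follows that $\mathbb E\,\Re(e^{-i\theta_k}\hat c_{j_k})=1-o(1)$.

Summing over $k$ gives $\mathbb E\|\hat c\|^2=K-o(K)$. As $\mathbb E\|c\|^2=K$, we get $\mathbb E\|c-\hat c\|^2=o(K)$. A misclassified index that occurs at most once contributes at least $1/4$ to this error. The expected number of repeated indices is at most $K^2/n=o(K)$. This proves (a).

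*(b)* Theorem 1 and concavity give $I_1/L\to J$. Moreover $J<1$, because $\alpha J<\log(1+s\alpha)<\alpha$. Lemma 1(b) and $\mathbb E(\iota_k)_-\le1$ then imply that $\iota_k/L\to J$ in probability. Fix $J<J'<1$. For any list $\mathcal S(y)$ of size at most $M$,
$$\mathbb P\{j_k\in\mathcal S(y)\}\le\mathbb P\{\iota_k>J'L\}+\frac Mn\,e^{J'L}\to0.\qquad∎$$

## V. Deterministic Signature Waveforms

For a set $\Omega$ of $M$ chips, let $X=\sqrt{P/M}\,A_\Omega$. Both families below have entries of modulus $P^{-1/2}$, so $X$ has unit-norm columns. If $\Omega$ is uniformly random, Hoeffding's inequality and a union bound give, as in [1],
$$\mu(X)\le\mu(A)+C\sqrt{\log P/M}\tag{15}$$
with probability tending to one.

### A. Gabor Frames

Let $P\ge5$ be prime and $\tau<P$. Take the $P$ sequences $P^{-1/2}e^{2\pi i(r^3+fr)/P}$, $f\in\mathbb Z_P$. Divide the cyclic shifts of each into $\lfloor P/(\tau+1)\rfloor$ blocks of $\tau+1$ consecutive shifts, one block for each user.

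**Proposition 2.** *As $P\to\infty$, the matrix $X$ is admissible if $\Omega$ contains all chips, or if $\Omega$ is a multiplicative subgroup of $\mathbb Z_P^*$ with $M\ge\sqrt P\log^2P$. It is also admissible whenever (15) holds and $M/\log^4P\to\infty$.*

*Proof.* We have $P^2/2\le n\le P^2$. For each shift, the $P$ sequences form an orthonormal basis, so $X$ is tight for every $\Omega$. An inner product of distinct columns is an exponential sum of degree one or two. Gauss sums give $\mu(A)\le P^{-1/2}$. On a subgroup, expand the indicator in multiplicative characters and apply Weil's bound to get $\mu(X)\le2\sqrt P/M$. ∎

### B. Kerdock Codes

Let $P=2^d-1$. The cyclic quaternary Kerdock sequences, known as Family A [24], are $P+1$ sequences of period $P$. Their normalized shifts have coherence at most $(1+2^{d/2})/P$. Assign blocks of shifts to users as above.

**Proposition 3.** *Suppose that $\tau+1$ divides $P$, or that $\tau=o(P)$. Then $X$ is admissible if $\Omega$ contains all chips, or if (15) holds and $M/\log^4P\to\infty$.*

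*Proof.* The $4^d-1$ shifts, together with the constant word, form a group of order $4^d$. Distinct chips are distinct characters of this group. So the full set of shifts has squared spectral norm at most $4^d/P$. The users occupy a fraction $1-o(1)$ of the shifts, whence $\|X\|_2^2\le4^d/M=(1+o(1))n/M$. The other two conditions follow from $n\sim P^2$ and the coherence bounds. ∎

Without subsampling, the threshold for both families in model (1) is therefore
$$K\sim\frac{P\log(1+\mathsf{SNR})}{\log P}.$$
The simulations in [1] favor Kerdock codes for matching pursuit with $K=2$. That advantage does not extend to the asymptotic threshold of optimal detection.

## VI. Conclusions

For equal-power users with independent uniform phases, tightness and small coherence suffice for a polynomially redundant signature set to reach the multiple-access limit at every fixed SNR.

The proof uses continuous phases in an essential way, and does not cover gains confined to a finite alphabet. It allows a vanishing fraction of errors and does not establish exact recovery. Unequal powers and efficient detection at this threshold are also left open.

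## Appendix

### A. Proof of Lemma 1

*(a)* For fixed $j$, the sum in the definition of $V$ has independent terms in $[0,\mu^2]$ and mean at most $C/L$. Chernoff's bound gives $\mathbb P\{V>t\}\le n2^{-t/(L\mu^2)}$ for $t\ge C$, and $L\mu^2\log n\to0$. The probability that some index occurs $r$ or more times is at most $n(K/n)^r\le ne^{-rL}$. This vanishes for a large constant $r$.

*(b)* Consider the event $E=\{(z,y)\ge(1-\eta)L\}$. For $z=z_k$, it has probability $1-o(1)$ by (3).

Now let $z$ be an independent copy of $z_k$. Except with probability $K/n\le e^{-L}$, its index differs from all the $j_l$. Given $z$, the variables $(z,z_l)$, set to zero when the indices agree, are independent and centered. They are bounded by $\mu L=o(1)$. By (2), their total variance, including that of the noise term, is at most $(1+o(1))L/(2J)$. Bernstein's inequality shows that in this case $E$ has probability
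$$p_0\le e^{-L}+e^{-(1-\eta)^2JL+o(L)}.$$
A change of measure gives $\mathbb P\{\iota_k<t\}\le o(1)+e^tp_0$. Take $\eta$ small.

*(c)* Since $\mathbb Ee^{-\iota_k}=1$, we have $\mathbb E(\iota_k)_-\le1$. Write $\iota_k=\iota'+\iota''$, the information densities of $j_k$ and of $\theta_k$ given $j_k$. Then
$$\mathbb E(\iota'')_+\le I(\theta_k;y\mid j_k)+1\le\log(1+sL)+1 .$$
Let $n_j$ be the multiplicity of $j$. Exchangeability gives $\mathbb P(j_k=j\mid y)=\mathbb E[n_j\mid y]/K$, so
$$\mathbb Ee^{\iota'}\le\frac n{K^2}\sum_j\mathbb En_j^2\le\frac{2n}K\le CLe^L.$$
Hence $\mathbb E(\iota'-L)_+\le C\log L$.

*(d)* We have $\nabla\log q_{|U|}(y_U)=-2\sqrt s\,\mathbb E[w\mid y_U]$ and $\mathbb P\{\max_j|a_j^Hw|>t\}\le ne^{-t^2}$. Split the maximum at $4\sqrt{\log n}$ and apply Jensen's inequality. ∎

### B. Proof of Lemma 2

The first two bounds follow by integrating (4) in $s$. The third follows by telescoping (5) in $K$.

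For the fourth, the densities of $y$ and of $y$ given $x_k$ both solve the heat equation in the variable $1/s$. Also $\nabla_y\iota_k=2s(m_k-m)$. Integration by parts gives the generalized de Bruijn identity (cf. [22])
$$\partial_s\mathbb E\,g(\iota_k)=\mathbb E\big[(g'+g'')(\iota_k)\,\|m_k-m\|^2\big].$$
Take $g(t)=\log(1+e^{t-(1-2\epsilon)L})$. Then $g'+g''\ge0$ everywhere, and $g'\ge1/2$ when $\lambda_k>1-2\epsilon$. By Lemma 1(c), $0\le\mathbb Eg(\iota_k)\le2\epsilon L+C\log L$. Integrate in $s$. ∎

### C. Proof of Lemma 3

We use small constants $\delta,\eta,h,\kappa$ and a large constant $\Delta$, chosen in that order.

*Step 1: removing users.* Give the users independent uniform times $t_l\in[0,1]$, and let $U(t)=\{l:t_l>t\}$. Removing a user is equivalent to revealing it. So $e^{-\iota_k^{U(t)\cup k}}$ is a martingale in $t$, for the filtration generated by $y$, $x_k$, the times, and the removed users.

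The jumps of $\iota(t)=\iota_k^{U(t)\cup k}$ are variables $D_{kl}^U$. Each has the same conditional mean as $\psi(D_{kl}^U)$. The total expected increase is at most $sL$.

Let $Z_k$ count the jumps of modulus greater than $\eta L$. At any stage, the conditional expected number of later such jumps is at most $3Y/(\eta L)$, where
$$Y=\sup_t\mathbb E[\iota(1)_+\mid\text{past at }t]+\sup_t\iota(t)_- .$$
Jensen's inequality applied to $q_1$ gives $\iota(1)\le2sL+2\sqrt s\,(z_k,w)$. Doob's inequalities therefore give $\mathbb EY^2\le CL^2$. Counting pairs of large jumps yields
$$\mathbb EZ_k^2\le\mathbb E\big[Z_k(1+6Y/(\eta L))\big],$$
and so $\mathbb EZ_k^2\le C/\eta^2$.

From now on let $t$ be independent and uniform on $[0,\delta]$. Put
$$\tilde D_{kl}=D_{kl}^{U(t)\cup\{k,l\}},\qquad p_{kl}=\mathbb P\{|\tilde D_{kl}|>\eta L\mid\mathbf j\}=p_{lk}.$$
Conditioning on $t_l$ shows that $\sum_lp_{kl}\le\mathbb E[Z_k\mid\mathbf j]/\delta$ and $\sum_l\mathbb E\psi(\tilde D_{kl})\le sL/\delta$. Hence
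$$\mathbb E\Big(\sum_{l\ne k}p_{kl}\Big)^2\le\frac C{\delta^2\eta^2},\qquad\frac1{L^2}\sum_{l\ne k}\mathbb E\big[\tilde D_{kl}^2;\ |\tilde D_{kl}|\le\eta L\big]\le\frac{C\eta}\delta.\tag{16}$$

*Step 2: averaging.* For fixed $\mathbf j$, define a function on the torus of phases by
$$g(\theta)=\mathbb E\big[\lambda_k^{U(t)\cup k}\mid\mathbf j,\theta\big].$$
It is invariant under a common rotation of all phases, because the noise and the densities $q_r$ are circularly symmetric.

By the martingale property, $\mathbb E|\iota(t)-\iota(0)|\le\mathbb E(\iota(t)-\iota(0))+2$. The expectation on the right is a difference of values of $I_1$ whose arguments differ by at most $\delta K$ on average. Since $I_1$ is monotone in $K$ and lies in $[0,sL]$, averaging over $K$ bounds it by $C\delta L$.

The Gaussian Poincaré inequality and Lemma 2 show that the variance of $\lambda_k$ over $w$ has average at most $C/L$. Thus
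$$\bar{\mathbb E}|\lambda_k-g|\le C\delta+o(1).\tag{17}$$

*Step 3: smoothing.* Let $P_h$ be the heat semigroup on the torus, which multiplies the Fourier coefficient at $\mathbf r\in\mathbb Z^K$ by $e^{-h|\mathbf r|^2}$. With $\xi$ standard normal, comparison of Fourier multipliers gives
$$\|g-P_hg\|_2^2\le\frac12\sum_l\mathbb E_{\theta,\xi}\big|g(\theta+\sqrt{2h}\,\xi e_l)-g(\theta)\big|^2 .$$
By Jensen's inequality, we may replace $g$ on the right by $\lambda_k^{U(t)\cup k}$. Each difference is then at most $C\sqrt h|\xi|$.

For $l\ne k$, the difference is also at most the sum of the values of $|\tilde D_{kl}|/L$ at the two points. Each of these values is separately independent of $\xi$. Use this second bound when both values are at most $\eta$, and the first bound otherwise. By (16),
$$\mathbb E\|g-P_hg\|_2^2\le C\eta/\delta+Ch/(\delta\eta)+o(1).\tag{18}$$

*Step 4: few phases matter.* For $l\ne k$, compare $\lambda_k^{U(t)\cup k}$ with its value when $l$ is removed, and split according to whether $|\tilde D_{kl}|>\eta L$. This gives $g=g_l+b_l+b_l'$, where $g_l$ does not depend on $\theta_l$, and
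$$|b_l|\le1,\qquad\|b_l\|_1\le p_{kl},\qquad\sum_l\mathbb E\|b_l'\|_2^2\le C\eta/\delta .$$
Hypercontractivity on the circle [23] tensorizes, and gives $\|P_hb\|_2\le\|b\|_q$ for $q=1+e^{-2h}<2$.

Let $\mathcal N^\circ(k)=\{k\}\cup\{l:p_{kl}\ge\kappa\}$. By the Efron–Stein inequality, the squared distance from $P_hg$ to the functions of the phases in $\mathcal N^\circ(k)$ is at most
$$2\sum_{l\notin\mathcal N^\circ(k)}\big(\|P_hb_l\|_2^2+\|b_l'\|_2^2\big)\le2\kappa^{2/q-1}\sum_lp_{kl}+2\sum_l\|b_l'\|_2^2 .$$
Let $g^\circ$ be the conditional expectation of $g$ given those phases. By (16)–(18), the constants can be chosen to make $\limsup\bar{\mathbb E}|\lambda_k-g^\circ|$ as small as we wish. Moreover, $g^\circ$ is invariant under joint rotation of $\mathcal N^\circ(k)$.

*Step 5: bounding degrees.* Consider the graph with edges $\{k,l\}$ for which $p_{kl}\ge\kappa$. If $k$ or one of its neighbors has degree at least $\Delta$, set $\mathcal N(k)=\{k\}$. Otherwise set $\mathcal N(k)=\mathcal N^\circ(k)$. Both degree bounds then hold.

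The first case occurs for at most $2\sum_l\deg(l)^2/\Delta$ users. By (16), its probability is at most $C/(\Delta\kappa^2\delta^2\eta^2)$. Let $W=\iota_k\circ R_{k,\varphi}-\iota_k$. With Lemma 1(c), for any prescribed $\beta'>0$ we can arrange that $\bar{\mathbb E}|W|\le\beta'L$ for all $\varphi$.

*Step 6: passing to the derivative.* We have
$$\partial_k\iota_k=2s(iz_k,y)-2sv_k,\qquad\partial_k^2\iota_k=(z_k,\nabla\log q_K(y))+2sL-4s^2(iz_k,\Sigma\,iz_k).$$
The second derivative has mean zero. Its positive part has mean at most $CL$ by Lemma 1(d), since $\Sigma\succeq0$. So $\mathbb E|\partial_k^2\iota_k|\le CL$. Taylor's formula gives, for $r>0$,
$$\bar{\mathbb E}|\partial_kW|\le\frac2r\,\bar{\mathbb E}|W|+r\,\bar{\mathbb E}|\partial_k^2W| .$$
Take $r=\sqrt{\beta'}$. By (3), $\bar{\mathbb E}|v_k\circ R_{k,\varphi}-v_k|\le C\sqrt{\beta'}L+C\sqrt L$. ∎

### D. Proof of Lemma 4

Here constants may depend on $\Delta$. Put
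$$T_0=\mathbb E\Big[\sum_k\gamma_{kk}\,iz_k\otimes iz_k\Bigm|y\Big],\qquad T_1=\mathbb E\Big[\sum_{k\ne l}\gamma_{kl}\,iz_k\otimes iz_l\Bigm|y\Big].$$
We must bound $\mathbb E\langle T_0+T_1,\Sigma\rangle$. Fix a small $\beta>0$.

*Step 1: a small net.* Each of $T_0,T_1$ has the form $\int(\zeta a_j)\otimes(\zeta'a_{j'})\,d\pi$, with $|\zeta|=|\zeta'|=1$. The positive measure $\pi$ has the following properties.

1. Its total mass is at most $\Delta KL\le CM$.
2. Its mass on any first index $j$ is at most $\Delta L(K/n)e^{(1-\epsilon)L}\le Ce^{-\epsilon L}$. This holds because the posterior density $e^{\iota_k}$ is at most $e^{(1-\epsilon)L}$ wherever $\gamma_{kl}>0$.
3. Its mass on any second index $j'$ is at most $CL$, by typicality and the degree bounds.
4. For all indices $p,p'$,
$$\int_{j\ne p,\ j'\ne p'}|a_p^Ha_j|\,|a_{p'}^Ha_{j'}|\,d\pi\le C.$$
This follows from $2ab\le a^2+b^2$, the degree bounds, and $V\le C_0$.

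Let $\mathcal T$ be the deterministic class of matrices with such a representation. Let $\|T\|_*$ be the supremum of $|(\zeta a_p,T\zeta'a_{p'})|$ over indices and unit scalars. For $T\in\mathcal T$, deleting the terms with $j=p$ or $j'=p'$ changes this form by at most $Ce^{-\epsilon L}+C\mu L=o(1)$. Therefore $\|T\|_*\le C$. Using the representation once more,
$$\|T\|_F^2\le CM,\qquad\|T-T'\|_F^2\le CM\|T-T'\|_*\qquad(T,T'\in\mathcal T).\tag{19}$$

Estimate the remaining integrals with independent samples from the normalization of $\pi$. A single-sample estimate is bounded by $CM\mu^2$, and its variance is at most $CM\mu^2$ by property 4. By bilinearity it suffices to test the scalars $1$ and $i$, which gives $4n^2$ integrals. Bernstein's inequality shows that some sample of size $C\beta^{-2}M\mu^2\log n$ estimates all of them within $\beta$.

Round the sampled phases and the total mass to precision $n^{-2}$. Keep one member of $\mathcal T$ for each rounded description that occurs, choosing a symmetric positive semidefinite one when possible. By (19), the resulting set $\mathcal T_\beta$ is a net of squared Frobenius radius $C\beta M$. Its size satisfies
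$$\log|\mathcal T_\beta|\le C\beta^{-2}M\mu^2\log^2n=o(M/L).\tag{20}$$

*Step 2: $T_1$ is small.* Fix $T\in\mathcal T_\beta$. Call a pair $k\ne l$ *large* if $|(\zeta a_{j_k},T\zeta'a_{j_l})|>\beta$ for some unit $\zeta,\zeta'$. By tightness and Markov's inequality, a given pair is large with probability at most
$$C\|T\|_F^2/(\beta M)^2\le C/(\beta^2M).$$
For $r=\lceil\beta M/L\rceil$, the probability that there are $r$ disjoint large pairs is at most
$$\frac1{r!}\Big(\frac{CK^2}{\beta^2M}\Big)^r\le\Big(\frac C{\beta^3L}\Big)^r.$$
By (20), with probability $1-o(1)$ this happens for no $T\in\mathcal T_\beta$. On that event, each $T$ has at most $4\Delta r$ large pairs with $l\in\mathcal N(k)$, and
$$\Big|\sum_{k\ne l}\gamma_{kl}(iz_k,T\,iz_l)\Big|\le C\beta M .$$
The same sum is always at most $CM$. Hence $\mathbb E\max_{T\in\mathcal T_\beta}|\langle T,T_1\rangle|\le C\beta M$ for large $M$. Approximating $T_1$ by a net point gives
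$$\mathbb E\|T_1\|_F^2\le C\sqrt\beta\,M.\tag{21}$$

*Step 3: $T_0$ is essentially at most $\frac\alpha2I$.* For positive semidefinite $T\in\mathcal T_\beta$, let $\Pi_T$ be the positive part of $T-\frac\alpha2I$. Since $0\preceq\Pi_T\preceq T$, the independent variables $(iz_k,\Pi_T\,iz_k)$ lie in $[0,CL]$. By (2), their sum has mean at most $\frac\alpha2\mathrm{tr}\,\Pi_T+o(M)$. By Hoeffding's inequality, it exceeds its mean by $\beta M$ with probability at most $e^{-\beta^2M/(CL)}$. Using (20) and $\gamma_{kk}\le1$, we obtain
$$\mathbb E\max_T\big\langle\Pi_T,\ T_0-\tfrac\alpha2I\big\rangle\le C\beta M .$$
Let $T$ be the positive semidefinite net point approximating $T_0$. Since $\|\Pi_T\|_F^2=\langle\Pi_T,T-\frac\alpha2I\rangle$, it follows that $\mathbb E\|\Pi_T\|_F^2\le C\sqrt\beta M$.

Finally, $T_0\preceq\frac\alpha2I+\Pi_T+(T_0-T)$ and $\Sigma\succeq0$. With (21), this gives
$$\mathbb E\langle T_0+T_1,\Sigma\rangle\le\frac\alpha2\,\mathrm{mmse}+C\beta^{1/4}\sqrt{M\,\mathbb E\|\Sigma\|_F^2}$$
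for all large $M$. Since $\beta$ was arbitrary, the lemma follows. ∎
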